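\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist{itemsep=2pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb F_2}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\ew}{\bar\omega}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{\bfseries A 44-Addition Lower Bound for Integer Rank-23 Schemes
for $3\times3$ Matrix Multiplication via the Cycles of Their Addition Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best known bilinear scheme for $3\times3$ matrices with 23
multiplications and no change of basis uses 55 additions. We prove that
every such scheme with coefficients in $\mathbb Z$ or $\F$, catalogued or
not, needs at least 44: ten on each input side and 24 on the output side.
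The proof treats the addition chain of one side as a graph and bounds the
number of multiplications that a graph with at most one cycle can save.
It is by hand, apart from one cited computer-assisted rank bound. The
same method gives an exact result in every format with $l,m,n\ge2$. In
the same model, multiplying $l\times m$ by $m\times n$ matrices with
$lmn-1$ products takes exactly 11 more additions than the naive
algorithm. The optimum for $3\times3$ matrices at rank 26 is therefore 29.
\end{abstract}

\section{Overview}

\textbf{The 55-addition record can fall by at most 11 in its own cost
model.} Sidebottom [1] obtained the record and showed by exhaustive
computation that no class of the Heule--Kauers--Seidl database beats it.
That computation needs the factors of a scheme as input, so it says
nothing about schemes not yet found. We start from a short addition
chain and ask how many multiplications any scheme built on it can save.

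Both theorems concern bilinear schemes over $\mathbb Z$ or $\F$, with
three separate linear stages and no change of basis (\S\ref{sec:model}).

\begin{theorem}\label{thm:main}
A scheme for $3\times3$ matrices with 23 products needs at least 10
additions on each input side and 24 on the output side. Its total is at
least
\[ \mathbf{44=10+10+24}. \]
\end{theorem}

\begin{theorem}\label{thm:all}
Let $l,m,n\ge2$. A scheme for $l\times m$ by $m\times n$ matrices with
$r<lmn$ products needs at least $r-ln+12$ additions. For $r=lmn-1$ the
minimum is exactly $ln(m-1)+11$.
\end{theorem}

The proof of Theorem~\ref{thm:main} has three parts.
\begin{enumerate}
\item \textbf{Trees} (\S\ref{sec:chain}--\S\ref{sec:trees}). Rank
inequalities show that certain cycle-free programs save no
multiplications, and bound the saving of all trees with at most eight
additions.
\item \textbf{One cycle} (\S\ref{sec:cycle}). A connected program with
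one cycle and at most nine additions saves at most three
multiplications.
\item \textbf{Connectivity} (\S\ref{sec:results}). A side of a rank-23
scheme with at most nine additions would be connected, and so would have
at most one cycle. But it has to save four multiplications.
\end{enumerate}

\section{Notation and terminology}

All linear algebra is over $\F$.
\begin{itemize}
\item \textbf{Rectangle.} For subspaces $U\subseteq\F^l$ and
$W\subseteq\F^m$, the rectangle $U\otimes W$ consists of the $l\times m$
matrices with columns in $U$ and rows in $W$. For an $lp\times mp$ matrix
$N$, let $\rk_UN$ be the dimension of its column space modulo
$U\otimes\F^p$. Let $\rk^WN$ be that of its row space modulo
$W\otimes\F^p$.

\item \textbf{Network.} A network has \emph{nodes} and \emph{gates}; a
gate is a set of three nodes. A \emph{word} $c$ assigns a bit $c_v$ to
each node so that every gate sums to zero. The network comes with an
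injective linear map $X$ from words to $l\times m$ matrices. Each entry
of $X(c)$ is either identically zero or equal to $c_v$ for a designated
node $v$, its \emph{owner}. Each node also has a matrix $M_v$ and an
integer \emph{weight} $\omega_v\ge\rk M_v$, and
\begin{equation}\label{eq:net}
 \sum_v c_vM_v=X(c)\otimes I_p\qquad\text{for every word }c.
\end{equation}

\item \textbf{Saving.} The \emph{dimension} $d$ of a network is that of
its space of words. Its saving is $\sigma=pd-\sum_v\omega_v$.

\item \textbf{Graph.} Connectivity and cycles refer to the bipartite
incidence graph of nodes and gates. The components of a network are
networks, and their savings add. A tree with $s$ gates has dimension
$s+1$.

\item \textbf{Zeroing.} To zero some nodes is to keep only the words that
vanish on them. Nodes and gates on which all remaining words vanish are
deleted. A gate with just one zeroed node is deleted and its other two
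nodes are merged, their weights and matrices being added. The result is
again a network.

\item \textbf{Branch, chain, cherry, spider.} A branch at a node $z$ is a
cycle-free component of the graph minus $z$ that is attached to $z$ by a
single \emph{top gate} $\{z,x,y\}$. It is a chain if $y$ lies in no other
gate and $x$ carries either nothing more or one shorter chain. A cherry
is a chain with one gate. Every branch with at most two gates is a chain.
A spider is a tree with a node at which all branches are chains.
\end{itemize}

\section{Cost model and history}\label{sec:model}

A scheme has one linear straight-line program for the left factors, one
for the right factors, and one that assembles the outputs from the $r$
products. We count binary additions and subtractions. Negation is free,
as in [1]; our lower bounds even allow free multiplication by any
integer. Every product is assumed to feed some output. For $3\times3$
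matrices and $r=23$ this is automatic by [4, Theorem 1.1].

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
format, rank & additions & scope & source\\
\midrule
$2\times2$, 7 & $=15$ & all schemes & Winograd; Probert [6]; Bshouty [7]\\
$3\times3$, 23 & $\le55$ & one scheme & [1]; Karunaratne--Idamekorala [2]\\
$3\times3$, 23 & $\ge55$ & database classes & [1]\\
$3\times3$, 23 & $\ge44$ & all schemes over $\mathbb Z$, $\F$ & \textbf{this note}\\
$3\times3$, 26 & $=29$ & all schemes over $\mathbb Z$, $\F$ & \textbf{this note}\\
\bottomrule
\end{tabular}
\end{center}

The lower bounds of [1--3] apply to given schemes or classes. We take two
reductions from [1]: transposing the output side and passing to $\F$.
The use of duality for such bounds goes back to [6]. Zeroing is the
classical substitution method [8, 9].

\textbf{From a scheme to three networks.} Suppose the output program has
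$L$ additions and no dead steps. Reversing it gives a program for the
transposed map with $L+ln-r$ additions [9, Ch.~13]. So all three sides
become programs that compute $r$ linear forms $a_t$ from the entries of a
matrix $X$. By the symmetry of $\operatorname{tr}(ABC)$, each side
satisfies
\[ \sum_t a_t(X)\,T_t=X\otimes I_p,\qquad \rk T_t\le1, \]
where $p$ is the dimension of the format that does not index $X$.

Reduce modulo 2, drop the terms with $a_t=0$, and take a shortest program
for the remaining forms. Its values are distinct and nonzero. Make them
the nodes, and make each step $v=x+y$ a gate $\{v,x,y\}$. Let $\omega_v$
count the terms with $a_t=v$, and let $M_v$ be the sum of their $T_t$.
This is a network with saving at least $lmn-r$. Two gates share at most
one node, so every cycle passes through at least three gates.

\textbf{The cited bound.} Tomar [4, Theorem 3.1], together with Rudich
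and Rousseau [5] (see [4, \S2.3]), proved the following. \emph{Over
$\F$, the product of two $3\times3$ matrices has rank at least 21 when
the first matrix is restricted to any hyperplane.} A subspace of
dimension $d\le8$ extends to a hyperplane by $8-d$ matrix units, at three
products each. Its rank is therefore at least $3d-3$. Hence
\begin{equation}\label{eq:cited}
 \text{for $l=m=p=3$, a network of dimension at most 8 has }\sigma\le3.
\end{equation}

\section{Networks that save nothing}\label{sec:chain}

In this section $l,m,p$ are arbitrary.

\begin{lemma}\label{lem:three}
A network of dimension $d\le3$ has $\sigma\le0$.
\end{lemma}

\begin{proof}
Let $S$ be the image of $X$, and $U\otimes W$ the smallest rectangle
containing $S$. Taking column and row spaces in \eqref{eq:net} shows
that the total weight is at least $p\max(\dim U,\dim W)$. This suffices
unless $d=3$ and $\dim U=\dim W=2$.

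In that case $S$ is a hyperplane of $2\times2$ matrices. We can choose
bases so that $S$ contains $e_{22}$ and a matrix with first row $(0,1)$.
Indeed, $S$ contains a nonzero matrix with zero first row. Either all
first rows occur in $S$, or $S$ contains every matrix with zero first
row; a change of column basis then gives the claim.

Split the $M_v$ into rank-one terms, viewed as maps on pairs
$(b_1,b_2)\in\F^p\times\F^p$. Some $p$ of the terms have row vectors that
are independent on $b_1$. A linear substitution $b_1=Lb_2$ annihilates
these terms. After it, our two matrices act as $b_2\mapsto(0,b_2)$ and
$b_2\mapsto(b_2,*)$. Their images span dimension $2p$, so at least $2p$
terms remain.
\end{proof}

Consider a branch at $z$ with $k$ gates. Write its total weight,
excluding $z$, as $pk+e$, and call $e$ its \emph{excess}. Its
\emph{space} $S$ is the image under $X$ of the words supported in the
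branch; it has dimension $k$. A \emph{flow} is a sum $\sum c_vM_v$ over
the nodes of the branch, for any assignment that satisfies its gates
with $c_z=1$.

\begin{lemma}\label{lem:chain}
A chain has a flow $N$ and a rectangle $U\otimes W\subseteq S$ with
$\rk_UN\le e$ and $\rk^WN\le e$.
\end{lemma}

\begin{proof}
We use induction, starting from the empty chain with $N=0$ and $U=W=0$.
Let the top gate be $\{z,x,y\}$, and let $N',U,W,S',e'$ belong to the
chain below $x$. Both $P=N'+M_x$ and $Q=M_y$ are flows. By
\eqref{eq:net},
\[ P+Q=E\otimes I_p\quad\text{for some }E\in S\setminus S'. \]
Put $\alpha=e'+\omega_x$ and $\beta=\omega_y$. Then
$\rk_UP,\rk^WP\le\alpha$, $\rk Q\le\beta$ and $e=\alpha+\beta-p$.

If $\alpha\ge p$, take $Q$ with both subspaces zero. If $\beta\ge p$,
take $P$ with the old rectangle. Otherwise $\alpha+\beta<2p$. Then $E$
has rank at most one with its columns reduced modulo $U$, and also with
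its rows reduced modulo $W$. At least one reduction is nonzero, because
$E\notin U\otimes W$.

Suppose $E\equiv uw^{\mathsf T}\ne0$ modulo $U$. The rows of $Q$ and the
rows of $P$ reduced modulo $U$ span a space of dimension at most $p+e$.
This space contains $w\otimes\F^p$. Likewise, modulo $U$ the columns of
$P$ and $Q$ span a space of dimension at most $p+e$ containing
$u\otimes\F^p$. Thus
\[ \rk^{\spn w}Q\le e,\qquad \rk_{U+\spn u}Q\le e. \]
Symmetrically, if $E\equiv u'w'^{\mathsf T}\ne0$ modulo $W$, then
$\rk_{\spn{u'}}Q\le e$ and $\rk^{W+\spn{w'}}Q\le e$.

We take the flow $Q$. If only the first reduction is nonzero, then
$w\in W$ and $E+uw^{\mathsf T}\in U\otimes W$. So the rectangle
$(U+\spn u)\otimes\spn w$ lies in $S$. The case of only the second is
symmetric.

If both are nonzero, take $\spn{u'}\otimes\spn w$, and compare the two
expressions for $E$ modulo both $U$ and $W$. When $w\in W$ we get
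$u'\in U$, so $u'w^{\mathsf T}\in U\otimes W$. When $w\notin W$ we get
$u'\equiv u$ and $w'\equiv w$, so $E+u'w^{\mathsf T}\in U\otimes W$. In
both cases $u'w^{\mathsf T}\in S$.
\end{proof}

The next step uses the standard basis. Disjoint branches own different
entries, so their spaces have disjoint supports.

\begin{lemma}\label{lem:sep}
Let the rectangles $U_i\otimes W_i$ have disjoint supports, and let $Z$
lie outside their sum. Then there are vectors $u,w$ with
$u^{\mathsf T}Zw=1$ such that, for each $i$, $u\perp U_i$ or
$w\perp W_i$.
\end{lemma}

\begin{proof}
Each support is a product set $I_i\times J_i$. If $Z$ has a nonzero entry
outside all of them, take the two unit vectors that select it. Otherwise,
for some $i$, the restriction of $Z$ to $I_i\times J_i$ has a column
outside $U_i$ or a row outside $W_i$. Choose $u$ supported in $I_i$ and
$w$ supported in $J_i$ that detect this. The functional
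$Y\mapsto u^{\mathsf T}Yw$ then vanishes on every rectangle, which is
the stated condition.
\end{proof}

\begin{lemma}\label{lem:spider}
A spider has $\sigma\le0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chain} to each chain at the centre $z$. The flows
combine to a word with $c_z=1$, so $M_z+\sum N_i=Z\otimes I_p$ with $Z$
outside the sum of the rectangles. Take $u,w$ from Lemma~\ref{lem:sep}.
Multiply by $u^{\mathsf T}\otimes I_p$ on the left and $w\otimes I_p$ on
the right. Taking ranks gives $p\le\omega_z+\sum e_i=p-\sigma$.
\end{proof}

\section{Small trees}\label{sec:trees}

In this section and the next, $p=3$. Deleting a gate $\{x,y,z\}$ from a
tree leaves three \emph{wings}, with $s_x,s_y,s_z$ gates. The
\emph{effective weight} $\ew_x$ is the weight of the wing containing $x$
minus $3s_x$. Then
\[ \sigma=6-\ew_x-\ew_y-\ew_z. \]
Zeroing the wing of $z$ leaves a \emph{reduced tree} with $s_x+s_y$ gates
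and saving $3-\ew_x-\ew_y$. This has two consequences.
\begin{enumerate}[label=(\Alph*)]
\item If all three reduced trees at a gate have saving at most 0, then
each two effective weights sum to at least 3. So all three sum to at
least 5, and $\sigma\le1$. By Lemma~\ref{lem:spider} this applies when
all branches at $x,y,z$ inside the wings are chains.
\item The two nodes of a cherry have total weight at least 3. Zeroing the
heavier one removes the cherry and lowers $\sigma$ by at most 1.
\end{enumerate}

\begin{lemma}\label{lem:tripod}
A gate $\{x,y,z\}$ with one cherry at each of its nodes has $\sigma\le0$.
\end{lemma}

\begin{proof}
Suppose not. By (A) we may assume $(\ew_x,\ew_y,\ew_z)=(2,2,1)$. Each
cherry then has weight at most 5, so its space is spanned by a rank-one
matrix. Call these matrices $E_x,E_y,E_z$.

\emph{The flow of a cherry.} A flow of a cherry with matrix $E$ and
excess $e$ equals $E\otimes Y$, for some $3\times3$ matrix $Y$, plus a
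matrix of rank at most $e$. To see this, choose bases with $E=e_{11}$.
Factor $E\otimes I_3=CB$ through the $3+e$ terms of the cherry, so that
the flow is $C\Pi B$ with $\Pi$ diagonal. Write $C=C_1+C'$ and
$B=B_1+B'$, where $C_1$ is the first block row and $B_1$ the first block
column. Then $\rk C=3+\rk C'$ and $\rk B=3+\rk B'$. Sylvester's
inequality gives $\rk C'+\rk B'\le e$. The required splitting is
\[ C\Pi B=C_1\Pi B_1+(C'\Pi B+C_1\Pi B'). \]

Apply this to \eqref{eq:net} for words with $(c_x,c_y,c_z)=(1,0,1)$ and
$(0,1,1)$. We obtain
\begin{align*}
H_1&:=P_1+T=X_1\otimes I_3+E_x\otimes Y_x+E_z\otimes Y_z,\\
H_2&:=P_2+T=X_2\otimes I_3+E_y\otimes Y_y+E_z\otimes Y_z,
\end{align*}
with $\rk P_i\le2$ and $\rk T\le1$. The spaces $S_1=\spn{X_1,E_x,E_z}$
and $S_2=\spn{X_2,E_y,E_z}$ have dimension 3 and meet in $\spn{E_z}$.

Let $\hull(N)$ be the smallest rectangle $R$ with
$N\in R\otimes\F^{3\times3}$. Consider a functional
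$u^{\mathsf T}(\cdot)w$ that kills $E_x,E_z$ but not $X_1$; one exists by
Lemma~\ref{lem:sep}. Applied blockwise it sends $H_1$ to $I_3$, so
\begin{equation}\label{eq:seen}
\text{every such functional is nonzero on }T.
\end{equation}
Also $\rk H_1=3=\rk P_1+\rk T$, so the column and row spaces of $T$ lie
in those of $H_1$. The same holds for $H_2$. Therefore
\[ \hull(T)\subseteq\hull(H_1)\cap\hull(H_2),\qquad
   \hull(T)\not\subseteq\spn{E_z}. \]

\emph{Two types.} Let $R_1$ be the smallest rectangle containing $E_x$
and $E_z$. Call $H_1$ \emph{thin} if $X_1\notin R_1$. In that case, up to
transposition, some $u^{\mathsf T}$ annihilates $R_1$ and has
$u^{\mathsf T}X_1=w^{\mathsf T}\ne0$. The row space of $H_1$ is then
exactly $w\otimes\F^3$. So the smallest subspace $R$ with
$H_1\in R\otimes\F^{3\times3}$ consists of matrices with the common
factor $w$. It is thus a rectangle, and $\hull(H_1)=R\subseteq S_1$.

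Otherwise call $H_1$ \emph{square}. Then $R_1\supset S_1$ is a $2\times2$
rectangle. Choose bases with $E_x=e_{11}$ and $E_z=e_{22}$. After adding
scalar matrices to $Y_x,Y_z$, we may take $X_1$ off-diagonal. By
\eqref{eq:seen}, $T$ has a nonzero block wherever $X_1$ has a nonzero
entry. This gives the following fact.
\begin{quote}
$(*)$ If a two-dimensional rectangle in $R_1$ contains $E_z$ and
$\hull(T)$, then it lies in $S_1$.
\end{quote}
Indeed, it is the second row or the second column of $R_1$, and $X_1$
must be its off-diagonal unit. Define $R_2$ and the type of $H_2$ in the
same way.

\emph{Equal types.} If both are thin, then
$\hull(T)\subseteq S_1\cap S_2$, which is false. Suppose both are square.
Then $R_1\ne R_2$, since $\dim(S_1+S_2)=5$. So $R_1\cap R_2$ is a
two-dimensional rectangle containing $E_z$ and $\hull(T)$. By $(*)$ it
lies in $S_1\cap S_2$, which is again false.

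\emph{Mixed types.} Say $H_1$ is square and $H_2$ is thin. The space
$R_1\cap S_2$ has dimension at most 2 and contains $E_z$ and $\hull(T)$.
So it equals $\spn{E_z,D}$ for a rank-one $D\in\hull(T)\setminus S_1$. By
$(*)$, $D$ shares no factor with $E_z$. Hence $D$ and $E_z$ are the only
rank-one matrices in $R_1\cap S_2$, and $\hull(T)=\spn D$.

The support of $D$ contains that of $X_1$, yet $D\notin S_1$. So $D$ is
the all-ones $2\times2$ matrix and, up to transposition, $X_1=e_{21}$.
Thus
\[ H_1=\begin{pmatrix}Y_x&0\\ I_3&Y_z\end{pmatrix}, \]
and rank 3 forces $Y_xY_z=0$. All four blocks of $T$ are nonzero, and its
column and row lie in the column and row spaces of $H_1$. So $Y_x$ and
$Y_z$ are nonzero, and hence $Y_z$ is not scalar.

Apply to the second tensor factor of $H_2$ a linear functional that kills
$I_3$ but not $Y_z$. We get a matrix $D'\in\{E_z,E_z+E_y\}$ in
$\hull(H_2)$. By thinness $D'$ has rank one and shares a factor with $D$,
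so $D'=E_z+E_y$. As $D'+E_z$ has rank one, $D'$ also shares a factor with
$E_z$. It has one factor from each, so it is a third rank-one matrix in
$R_1\cap S_2$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:trees}
A tree with $s$ gates satisfies:
\begin{enumerate}[label=(\alph*)]
\item $\sigma\le0$ if $s\le4$;
\item $\sigma\le1$ if $s\le6$;
\item $\sigma\le1$ if $s=7$ and some branch is a chain with three gates;
\item $\sigma\le2$ if $s=7$, and $\sigma\le3$ if $s=8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a centroid: a node or gate whose deletion leaves components with at
most $s/2$ gates each.

(a) If it is a node, the tree is a spider. If it is a gate with wing
sizes $(1,1,1)$, use Lemma~\ref{lem:tripod}. For any other wing sizes,
the tree is a spider centred at the root of a largest wing.

(b) For $s=5$, a centroid node gives a spider, and a centroid gate
satisfies (A). For $s=6$ the same holds unless some node has a branch
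with three gates. If the other branches at that node are chains, apply
(A) to the top gate of this branch.

What remains is a node with two three-gate branches, neither of them a
chain. Each consists of a top gate and two cherries. If in one branch the
cherries hang from different nodes, its top gate has wing sizes
$(3,1,1)$, and (A) applies by part (a). Otherwise, removing any one
cherry leaves a spider, and (B) applies.

(c) Consider the five-gate shape obtained by replacing the chain with a
cherry. It has a centroid node or gate at which all outgoing branches
have at most two gates. These branches are still chains once the original
chain is restored. Use Lemma~\ref{lem:spider} or (A).

(d) Every tree with a gate has a cherry. Use (B) and part (b).
\end{proof}

\section{Networks with one cycle}\label{sec:cycle}

\begin{lemma}\label{lem:cycle}
Let a connected network with $p=3$ have at most nine gates and exactly
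one cycle, which passes through $k\ge3$ gates. Then $\sigma\le3$.
\end{lemma}

\begin{proof}
Take a counterexample with fewest gates. By raising a weight we may
assume $\sigma=4$.

Call the $k$ nodes on the cycle \emph{rims}, and the third node of each
cycle gate its \emph{spoke}. These $2k$ nodes and $k$ gates form the
\emph{core}, whose words have dimension $k$. A tree with $h_x$ gates
hangs from each core node $x$; call $x$ \emph{bare} if $h_x=0$. Let
$\ew_x$ be the weight of this tree, including $x$, minus $3h_x$. Then
\[ \sum_x\ew_x=3k-4,\qquad k+\sum_xh_x\le9. \]
Whenever we zero a core node, we also zero its hanging tree. If the
remaining core words have dimension $d$, the new saving is $3d$ minus the
sum of $\ew_x$ over the surviving core nodes.

\textbf{Step 1: $k\ge4$.} Suppose $k=3$. Zeroing any one of the six core
nodes $x$ reduces the core to a single gate. (For a spoke, the other two
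spokes become equal, and we merge them.) The result is a tree with at
most $7-h_x$ gates and saving $1+\ew_x$. By Lemma~\ref{lem:trees},
$\ew_x\le1$, and equality forces $x$ to be bare. The effective weights
sum to 5, so five are 1 and one is 0. Zeroing that last node leaves a
single gate with saving 1, which is impossible.

\textbf{Step 2: single nodes.} A hanging branch now has at most five
gates. Zeroing everything outside it leaves a tree with at most four
gates, so its excess is nonnegative. Hence all $\ew_x\ge0$. A spoke has
$\ew_x\le2$, since otherwise zeroing it gives a smaller counterexample.

Zeroing a rim $v$ leaves a tree with at most $7-h_v$ gates and saving
$1+\ew_v$. By Lemma~\ref{lem:trees} there are two possibilities. Either
$\ew_v=1$, $v$ is bare, and the network has exactly nine gates; we then
call $v$ \emph{full}. Or $\ew_v=0$ and $h_v\le2$; we then call $v$
\emph{empty}.

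Let $f$ be the number of full rims. Zeroing all spokes leaves a spider
with saving $3-f$. So $f\ge3$, and there are nine gates.

\textbf{Step 3: single gates.} Let $\Omega_g$ be the sum of the three
effective weights in a cycle gate $g$. Zeroing its three nodes leaves a
tree with $6-\sum_{x\in g}h_x$ gates and saving $\Omega_g-2$. Hence
\begin{equation}\label{eq:gate}
 \Omega_g\le3,\qquad\text{and}\qquad
 \Omega_g=3\ \Longrightarrow\ \sum_{x\in g}h_x\le1.
\end{equation}
Also $\sum_g\Omega_g=3k-4+f$. So either $f=4$ and every $\Omega_g$ is 3,
or $f=3$ and there is a single exception, with $\Omega_g=2$.

\textbf{Step 4: runs.} The full rims cut the cycle into $f$ \emph{runs}
of gates. The \emph{size} of a run counts its cycle gates and all gates
hanging from it. The sizes sum to 9.

Call a run \emph{regular} if all its gates have $\Omega_g=3$. A gate with
two empty rims has $\Omega_g\le2$, so regular runs are of two kinds.
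\begin{itemize}
\item A \emph{short} run is one gate whose spoke has effective weight 1.
By \eqref{eq:gate} the spoke is bare or carries one cherry.
\item A \emph{long} run is two gates joined at an empty rim, with spokes
of effective weight 2. Zeroing its five core nodes leaves a tree with
saving 1 and $5-h$ gates, where $h$ gates hang from the run. So $h=0$.
\end{itemize}
Thus a regular run has size at most 2, and $f=4$ is impossible.

So there are two regular runs and one \emph{exceptional} run. The
exceptional run has at most one gate with two empty rims, and hence at
most two empty rims. Each of its empty rims lies in a gate with
$\Omega_g=3$, whose other rim is an end of the run. By \eqref{eq:gate},
an empty rim therefore carries at most one cherry. If it does carry one,
the spoke of that gate is bare.

\textbf{Step 5: two short runs.} Suppose both regular runs are short.
Zero the spokes of the exceptional run. The two remaining spokes become
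equal, and the core collapses to one gate of total effective weight
$3+1+1=5$. This is a tree with saving 1, so it has at least five gates.

Hence both remaining spokes carry cherries, and there are two empty rims
$v,v'$, both with cherries. This accounts for all nine gates, so the
three spokes of the exceptional run are bare. Return to the original
network, and zero the three core nodes of the short run nearer to $v$.
What remains is a spider centred at $v'$ with saving 1, contrary to
Lemma~\ref{lem:spider}.

\textbf{Step 6: a long run.} Now let one regular run be long, and call
the other regular run $R$. Zeroing either end of the exceptional run
leaves a seven-gate tree with saving 2. By Lemma~\ref{lem:trees}(c),
neither of these trees has a three-gate chain as a branch.

Suppose $R$ has size 2. Zero the rim that it shares with the exceptional
run. Then $R$ shrinks to a cherry, which together with the long run forms
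a three-gate chain. So $R$ must be a single gate with a bare spoke.

Suppose an empty rim $v$ of the exceptional run carries a cherry. By Step
4, a gate with a bare spoke joins $v$ to one end of that run. Zero the
other end. This deletes one of the three gates of the regular runs. The
other two, together with the gate at $v$, form a three-gate chain. So all
empty rims are bare.

Finally, zero the spokes of the exceptional run. No hanging gates
survive. The remaining network has dimension 3 and weight $3+1+2+2=8$,
contrary to Lemma~\ref{lem:three}.
\end{proof}

\section{Results}\label{sec:results}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
A component of a side with $d$ inputs and $s$ additions has cycle rank
$s-d+1$. If $s\le3$, it is therefore a tree or has $d\le3$. A tree with
at most three gates is a spider. By Lemmas~\ref{lem:three} and
\ref{lem:spider},
\begin{equation}\label{eq:four}
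\text{a component with positive saving has at least four gates.}
\end{equation}
If $r<lmn$, each of the three networks has such a component. The scheme
thus costs at least $4+4+(4+r-ln)$ additions.

For equality at $r=lmn-1$, take the naive algorithm and compute one
$2\times2$ by $2\times2$ subproduct with Winograd's form of Strassen's
algorithm. This replaces 8 products and 4 additions by 7 products and 15
additions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of the three networks has dimension 9 and saving at least 4. Suppose
one has at most nine gates. If it is connected, it is a tree with eight
gates or has nine gates and one cycle. Lemmas~\ref{lem:trees}(d) and
\ref{lem:cycle} exclude both cases.

Suppose it is disconnected. By \eqref{eq:cited}, at least two components
have positive saving. By Lemma~\ref{lem:three} there are exactly two, one
of dimension 4 and one of dimension 4 or 5. By \eqref{eq:four} each has
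at least four gates, and hence at most five.

In such a component let $\omega$ be the total weight, and let
$\omega_1\ge\omega_2$ be the two largest node weights. Zeroing two
distinct nodes lowers the dimension by two, because their forms are
distinct and nonzero.
\begin{itemize}
\item In dimension 4 there are at most nine nodes. Zeroing the heaviest
and using Lemma~\ref{lem:three} gives
$9+\omega_1\le\omega\le9\omega_1$. So $\omega_1\ge2$, $\omega\ge11$, and
the saving is at most 1.
\item In dimension 5 there are at most ten nodes. Zeroing the two
heaviest gives $9+\omega_1+\omega_2\le\omega\le\omega_1+9\omega_2$. So
$\omega_2\ge2$, $\omega\ge13$, and the saving is at most 2.
\end{itemize}
The total saving is at most 3, a contradiction.

Each network therefore has at least ten gates. By transposition, the
output side has at least $10+23-9=24$ additions.
\end{proof}

\section{Contributions}

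\begin{itemize}
\item \textbf{A floor for all integer schemes.} In the model of [1], the
additive complexity at rank 23 lies between 44 and 55. The computer-assisted
bound \eqref{eq:cited} is used only to exclude disconnected sides.
\item \textbf{The exact price of the first saved product.} Over
$\mathbb Z$ or $\F$ it is 11 additions in every format with $l,m,n\ge2$.
This extends Probert's $2\times2$ bound and uses no computation.
\item \textbf{Bounds from the shape of a program.}
Lemmas~\ref{lem:spider}--\ref{lem:cycle} limit the saving from the graph
of one side, whatever the factors on the other two sides are.
\end{itemize}

\section{Future work}

\begin{itemize}
\item \textbf{The remaining gap.} We do not decide whether 54 is
attainable, and we do not expect 44 to be sharp. A connected side with
ten additions has cycle rank two. Excluding it seems to need a
description of the trees with positive saving. Such trees exist with only
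five gates (Appendix~A).
\item \textbf{Other models.} Our proof does not cover a free change of
basis, where sides with 11 additions are known [3], because
Lemma~\ref{lem:sep} needs disjoint supports. Nor does it cover
coefficients such as $1/2$, which cannot be reduced modulo 2.
\end{itemize}

\section*{References}

\begin{enumerate}[label={[\arabic*]},itemsep=1pt]
\item G.~Sidebottom. \emph{A 55-Addition Rank-23 Scheme for $3\times3$
Matrix Multiplication via Exact Two-Sided Minimization.}
arXiv:2610.27451 (2026).
\item S.~Karunaratne, A.~Idamekorala. \emph{55 Additions Suffice for
$3\times3$ Matrix Multiplication at Rank 23.} arXiv:2607.28676 (2026).
\item G.~Sidebottom. \emph{51 Additions per Recursive Step for Rank-23
$3\times3$ Matrix Multiplication, Machine-Checked over Arbitrary Rings.}
arXiv:2611.12907 (2026).
\item T.~S.~Tomar. \emph{The rank of $3\times3$ matrix multiplication
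over $\F$ is 23.} arXiv:2610.11823 (2026).
\item I.~Rudich, L.-M.~Rousseau. \emph{Lower Bound of 22 for $3\times3$
Matrix Multiplication over the Integers.} arXiv:2610.01639 (2026).
\item R.~L.~Probert. \emph{On the additive complexity of matrix
multiplication.} SIAM J.\ Comput.\ 5 (1976), 187--203.
\item N.~H.~Bshouty. \emph{On the additive complexity of $2\times2$
matrix multiplication.} Inform.\ Process.\ Lett.\ 56 (1995), 329--335.
\item J.~E.~Hopcroft, L.~R.~Kerr. \emph{On minimizing the number of
multiplications necessary for matrix multiplication.} SIAM J.\ Appl.\
Math.\ 20 (1971), 30--36.
\item P.~B\"urgisser, M.~Clausen, M.~A.~Shokrollahi. \emph{Algebraic
Complexity Theory.} Springer (1997).
\end{enumerate}

\section*{Appendix A: a five-gate tree that saves a product}

Lemma~\ref{lem:trees}(a) is sharp. Over $\F$, let $A$ be $2\times3$ and
$B$ be $3\times2$. Put $x=a_{11}+a_{12}$, $y=a_{22}+a_{23}$,
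$t=(x+y)b_{21}$, and
\begin{align*}
m_1&=a_{11}(b_{11}+b_{21}), & n_1&=a_{23}(b_{31}+b_{21}),\\
m_2&=a_{12}(b_{12}+b_{22}), & n_2&=a_{22}(b_{32}+b_{22}),\\
m_3&=(a_{21}+x)b_{12},      & n_3&=(a_{13}+y)b_{32},\\
m_4&=a_{21}(b_{11}+b_{12}), & n_4&=a_{13}(b_{31}+b_{32}),\\
m_5&=x(b_{21}+b_{12}),      & n_5&=y(b_{21}+b_{32}).
\end{align*}
Expanding gives the entries of $C=AB$:
\begin{align*}
c_{11}&=t+m_1+n_3+n_4+n_5, & c_{21}&=t+n_1+m_3+m_4+m_5,\\
c_{12}&=t+m_2+m_5+n_3+n_5, & c_{22}&=t+n_2+n_5+m_3+m_5.
\end{align*}
The rank 11 is classical [8]; what matters here is that the five
additions on the $A$-side form a tree. Multiplying by a third column of
$B$ naively gives a network with $p=3$, dimension 6 and weight 17.

\end{document}
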